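# A Cube-Root Exponent for LP-type Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

LP-type problems with $n$ constraints and fixed combinatorial dimension $\delta$ can be solved in expected linear time. Galkovsky, Gärtner and Rublev showed that this remains true when dominated constraints are discarded along the way. Their bound is $O(2^\delta n)$ violation tests. The best published bound for general LP-type problems is $O(\delta n)+\exp(O(\sqrt{\delta\log\delta}))$ primitive operations.

We give a randomized algorithm that, given $\delta$ and a basis of value other than $-\infty$, takes expected time
$$O(\delta n)+\exp\bigl(O(\delta^{1/3}\log^{11}\delta)\bigr),$$
where a primitive operation counts as one step. It needs only violation tests and basis computations, and the bound also holds with the domination heuristic. As an application, the sink of an acyclic unique sink orientation of the $d$-cube can be found with an expected number of $\exp(O(d^{1/3}\log^{11}d))$ vertex evaluations.

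## 1 Introduction

The randomized algorithms of Seidel for linear programming [14] and of Welzl for smallest enclosing ellipsoids [15] led to the abstract class of *LP-type problems*. The algorithm of Matoušek, Sharir and Welzl [13] solves every such problem in expected linear time when the combinatorial dimension $\delta$ is fixed.

That algorithm omits a random constraint, solves the rest recursively, and makes a second recursive call if the omitted constraint is violated. In the second call, some further constraints are *enforced*: they belong to every basis that is still to come. Galkovsky, Gärtner and Rublev [5] added the *domination heuristic*, which discards constraints made redundant by the current basis. Their main result [5, Theorem 3.2] is that the expected runtime stays linear, with a bound of $2^{\delta+2}(n-\delta)$ violation tests.

The dependence on $\delta$ can be made subexponential. Kalai [11] and Matoušek, Sharir and Welzl [13] showed this for linear programming, and Gärtner [6] supplied the missing part for general LP-type problems. Together with Clarkson's algorithms [3], this gives
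$$O(\delta n)+\exp\bigl(O(\sqrt{\delta\log\delta})\bigr)$$
primitive operations, see [7]. Later refinements [9] retain the square root. Even for acyclic unique sink orientations of the $d$-cube, the best published bound is $\exp(\sqrt{(2+o(1))d})$. It is due to Hansen and Zwick [10], who pose $\exp(o(\sqrt d))$ as a major open problem.

In this paper, we replace the square root by a cube root, up to logarithmic factors (Theorem 4.2). Bases may have different sizes, and values are never computed or compared. As in [13], we assume an initial basis of value other than $-\infty$. The algorithm is new, and its constants are far too large for practical use.

The idea is to omit most of a large random *block* of constraints at once. With polynomially many recursive calls of this kind, and a larger number of much cheaper ones, we get past all bases that have few elements in the block. After that, random deletions are likely to destroy all better bases. The probability of surviving such deletions replaces the number of enforced constraints as our measure of progress. To make successive gains add up, we find a small set that accounts for the gains so far, and we protect it from being omitted.

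Several ingredients come from earlier work. Treating elements as fixed until they are seen to leave the basis is Gärtner's idea [6], see also [11, 9]. Lemma 3.1 adapts the analysis in [13], and Lemma 3.2 uses a counting argument in the style of Clarkson and Shor [4]. Our candidate lists combine Clarkson's sampling with the halving algorithm of learning theory [12], and the doubling of weights also follows Clarkson. A potential similar to ours appears in the container lemma of Campos and Samotij [2].

Section 2 introduces the framework, and Section 3 proves three lemmas about random blocks. Section 4 contains the algorithm and its analysis. Section 5 treats unique sink orientations.

## 2 The Abstract Setting

We write $G+e$ and $G-e$ for $G\cup\{e\}$ and $G\setminus\{e\}$. Arithmetic operations, random choices and oracle calls take one step each.

**2.1 LP-type Problems** An LP-type problem is a pair $(H,w)$, where $H$ is a finite set of constraints and $w$ maps subsets of $H$ to a linearly ordered set with least element $-\infty$. For $F\subseteq G\subseteq H$, we require:

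- *Monotonicity:* $w(F)\le w(G)$.
- *Locality:* if $w(F)=w(G)\ne-\infty$ and $w(G+e)>w(G)$, then $w(F+e)>w(F)$.

We say that $e$ *violates* $G$ if $w(G+e)>w(G)$. A *basis* is a set whose proper subsets all have smaller value, and $\delta$ is the largest size of a basis. The task is to find a basis of value $w(H)$.

For a basis $B$, a *violation test* decides whether $e$ violates $B$. If it does, a *basis computation* returns a basis in $B+e$ of value $w(B+e)$.

Following [5], $e$ is *dominated* by $B$ if every set violated by $e$ is also violated by some element of $B$. A *domination test* $\mathrm{dom}(e,B)$ may return *true* only in this case. It is allowed to return *false* always.

**2.2 Basis Systems** Most of our work takes place in a variant of Gärtner's abstract optimization problems [6].

DEFINITION 2.1. *A basis system consists of a set $H$ of $N$ elements, a family of subsets called bases, and a value $w(B)$ from a linearly ordered set for each basis $B$. For a basis $B\subseteq G\subseteq H$, the function $\mathrm{improve}(B,G)$ returns a basis in $G$ of larger value, or reports that there is none. The system has type $(d,c)$, where $d,c\le N$, if every basis contains at most $d$ and misses at most $c$ elements of $H$.*

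Let $\mathrm{opt}(G)$ be the largest value of a basis in $G$, or $-\infty$ if there is none. To *solve* $G$ is to find a basis in $G$ of this value. An algorithm receives the type and one basis, and it obtains all further bases from improve.

The bases of an LP-type problem with value other than $-\infty$ form a basis system. By locality, improve can be realized with at most $N$ violation tests and one basis computation.

**2.3 Subproblems** We solve basis systems by induction on $dc$. Let $E\subseteq G$, and let $\mathcal B'$ be an easily recognized family of bases between $E$ and $G$ that contains a given basis $B$. The sets $B'\setminus E$ with $B'\in\mathcal B'$ form a basis system on $G\setminus E$.

Run a solver for this system from $B$, answering its queries with the original function improve. Interrupt it if an answer lies outside $\mathcal B'$; up to that point, the run is a legal one. If it finishes with $B'$, call $\mathrm{improve}(B',G)$ once more. In this way we either solve $G$, or obtain a basis in $G$ outside $\mathcal B'$ of value at least $w(B)$. We call this a *subproblem*.

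For positive integers $g,h$ to be chosen later, we use three kinds.

- **(S1)** $|G|\le N-g$, $E=\emptyset$, and $\mathcal B'$ contains all bases in $G$. The type is $(d,c-g)$, and $G$ is always solved.
- **(S2)** $|E|=h$, and $\mathcal B'$ contains all bases between $E$ and $G$. The type is $(d-h,c)$.
- **(S3)** $E=\emptyset$, and $\mathcal B'$ contains the bases in $G$ that miss at most $c/2$ elements of $G$. The type is $(d,\lfloor c/2\rfloor)$.

An entry of a type that exceeds the size of the new ground set is reduced to that size.

An element $e\in G$ is *enforced* in $(G,B)$ if $\mathrm{opt}(G-e)<w(B)$.

LEMMA 2.1. *There is a procedure $\mathrm{Explore}(G,B)$ that uses at most $N$ subproblems and does one of the following. Either it solves $G$, or it finds a set $D$ with $|D|<h$ and, for each $e\in G\setminus D$, a basis $B_e\subseteq G-e$ with $w(B_e)\ge w(B)$. In the latter case, fewer than $h$ elements are enforced in $(G,B)$.*

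*Proof.* Start with $D=B$. While $|D|\ge h$, run (S2) from $B$ with some $E\subseteq D$. Unless this solves $G$, it yields a basis $B'\not\supseteq E$, and we replace $D$ by $D\cap B'$. Enforced elements never leave $D$. ∎

The next procedure makes up for our inability to compare values.

LEMMA 2.2. *Let $g\le c^2/(13N)$. Given $m$ bases in $G$, a procedure $\mathrm{Merge}$ uses at most $3m$ subproblems to find at most $5N$ bases in $G$, one of which is at least as good as all the given ones.*

*Proof.* If $G$ is solved at any point, we return that basis. Otherwise, (S3) lets us replace each basis by one that is at least as good and misses more than $c/2$ elements of $G$.

Take $r=\lceil 4N/c\rceil\le 5N/c$ such bases. Let $g'$ be the largest number of elements of $G$ that two of them both miss. Inclusion–exclusion gives $N\ge rc/2-r^2g'/2$, so $g'\ge 2N/r^2\ge g$. Hence (S1) solves the union of some two of the bases. We replace these two by the result, apply (S3) if necessary, and repeat until fewer than $r$ bases remain. ∎

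## 3 Random Blocks

Let $N_0$ be the size of the system that we ultimately want to solve, and set
$$\ell=\lceil\log_2(N_0+1)\rceil,\qquad \Lambda=C\ell ,$$
where $C$ is a sufficiently large absolute integer. These numbers stay the same in all subproblems. Until Theorem 4.1, we consider a system with $N_0\ge N\ge d>\Lambda^{42}$, and constants hidden in $O(\cdot)$ do not depend on $C$.

In this section, $h\le N/\Lambda^2$ and $p\le 1/8$. We write
$$t=ph,\qquad k=\sqrt t,$$
and assume $t\ge1$. A *$p$-random* subset of $G$ contains each element independently with probability $p$. A collection of subsets of $G$ is *rare* if a $p$-random subset belongs to it with probability at most $\exp(-\Lambda k)$.

**3.1 Drawing a Block** In order to omit most of a block, we need a basis that almost avoids it. Let $r=\lceil16k\rceil$.

ALGORITHM 3.1. Sample$(G,B,p)$

**Data:** A basis $B\subseteq G$, where $|G|\ge N/2$
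**Result:** A solution of $G$, or a block $S$ with a basis $B_S$, or failure

```
draw s from the binomial distribution with parameters |G|, p;
if s < pN/4 or s > 2pN then fail;
return Search(G, B, ∅, 0);

Search(X, B, S, b) begin
  run Explore(X, B); if it solves X then return its basis;
  if b = r then stop Sample and fail;
  if |S| = s then stop Sample and output S with B_S = B;
  draw e uniformly from G \ S;
  if e ∈ D then return Search(X, B, S+e, b);
  B' ← Search(X−e, B_e, S+e, b);
  if improve(B', X) finds nothing then return B';
  return Search(X, improve(B', X), S+e, b+1);     (backtrack)
end
```

LEMMA 3.1. *Sample uses $N^{O(k)}$ steps and subproblems, and any output satisfies $w(B_S)\ge w(B)$. Each of the following events has probability at most $1/1000$:*

1. *Sample fails;*
2. *it outputs a block with $|B_S\cap S|>\Lambda t$;*
3. *it outputs a block from a given rare collection.*

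*Proof.* Since $pN\ge\Lambda^2$, Chernoff's bound makes failure in the second line negligible. Fix $s$.

For $T\subseteq\{1,\dots,s\}$ with $|T|\le r$, *path $T$* follows the backtrack after the draws numbered in $T$, and the first recursive call after all other draws. It ends when the required call is not made. Every call lies on one of these at most $2^{\ell r}$ paths, which gives the cost bound. Along a fixed path, each draw is uniform over at least $N/4$ elements, given everything that happened before.

If we complete a path that ends early by further draws, we obtain a uniformly random $s$-subset of $G$. Event 3 therefore has probability at most $2^{\ell r}\exp(-\Lambda k)$.

Each element of $B_S\cap S$ either lay in $D$ when it was drawn, or caused a backtrack. On a fixed path, the number $Z$ of elements of the first kind satisfies $\mathbb E[2^Z]\le(1+4h/N)^s\le\exp(8t)$. As $r\le\Lambda t/2$, event 2 has probability at most $2^{\ell r}\exp(8t)\,2^{-\Lambda t/2}$.

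For event 1, note that enforced elements stay enforced along a path. Before each draw, sort the non-enforced elements $e\in X$ by increasing $\mathrm{opt}(X-e)$. A backtrack caused by the element in position $i$ enforces the first $i$ of them. By Lemma 2.1, failure requires a path with $r$ backtracks whose positions sum to less than $h$. The probability of this is at most
$$\binom sr\binom hr\Bigl(\frac4N\Bigr)^r\le\frac{(8t)^r}{(r!)^2}\le\Bigl(\frac{72t}{r^2}\Bigr)^r\le3^{-16}.\qquad∎$$

From now on, we also count event 2 as a failure.

**3.2 A Potential Function** Let $x\in\mathbb R_{\ge0}^H$ be a vector of *rates*. Delete each $e\in G$ independently with probability $1-\exp(-x_e)$. Let $\varphi(G,v;x)$ be the probability that the remainder contains a basis of value greater than $v$, and set
$$\Phi(G,v;x)=-\ln\varphi(G,v;x)\in[0,\infty].$$
The *influence* of $e$ is $\theta_e=1-\varphi(G-e,v;x)/\varphi(G,v;x)$, or $0$ if the denominator vanishes. We use three properties.

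- **(P1)** $\Phi$ does not decrease when $G$ shrinks, $v$ grows, or $x$ grows.
- **(P2)** $\Phi(G,v;x+x')\ge\Phi(G,v;x)+\Phi(G,v;x')$.
- **(P3)** If $\Phi$ is finite, then $\partial\Phi/\partial x_e=\theta_e$. Removing $e$ from $G$ raises $\Phi$ by $-\ln(1-\theta_e)\ge\theta_e$. Lowering $x_e$ by $\varepsilon\le\min(1,x_e)$ reduces $\Phi$ by at most $2\varepsilon\theta_e$.

Property (P1) is clear. For (P2), deletion at rates $x+x'$ is the union of two independent deletions, and a surviving basis survives both. For (P3), write $\varphi=a+b\exp(-x_e)$, where $a=\varphi(G-e,v;x)$ and $b\ge0$ do not depend on $x_e$. Lowering $x_e$ by $\varepsilon$ multiplies $\varphi$ by $1+(\exp(\varepsilon)-1)\theta_e$.

We write $\mathbf 1_Q$ for the indicator vector of $Q$. The next lemma says that the potential is large if all better bases have many elements in a random block. It is essential that $X$ and $v$ may depend on the block.

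LEMMA 3.2. *Fix $Q\subseteq G$ and an integer $K\ge\Lambda^2k$. All $S\subseteq G$ outside a rare collection have the following property. Let $G\setminus(S\cap Q)\subseteq X\subseteq G$, let $v$ be a value, and let $y\ge K$ be an integer. If every basis in $X$ of value greater than $v$ has more than $y$ elements in $S\cap Q$, then*
$$\Phi(X,v;\Lambda p\,\mathbf 1_Q)\ge2\ell y .$$

*Proof.* For $y\ge N$, the hypothesis implies $\Phi=\infty$. For $y<N$, put $\beta=y/(32p)$ and define, for any $X\subseteq G$,
$$\Psi_{v,y}(X)=\max_{0\le\tau\le\Lambda p}\bigl(\beta\tau-\Phi(X,v;\tau\mathbf 1_Q)\bigr).$$
This is $-\infty$ if $X$ has no basis of value greater than $v$, and it lies in $[0,N^2]$ otherwise.

Let $\mathrm{Top}(X,v,y,z)$ consist of the $\lfloor z/(16p)\rfloor$ elements $e\in X\cap Q$ with the smallest values of $\lfloor N\Psi_{v,y}(X-e)\rfloor$. Ties are broken by a fixed order, and we take all of $X\cap Q$ if it has fewer elements. Each rounded value is monotone in $v$ and changes at most $N^3+1$ times. For fixed $X$ and $z$, there are thus at most $2N^5$ different sets Top as $v$ and $y$ vary.

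Call $Z\subseteq S\cap Q$ *stuck* if $Z\subseteq\mathrm{Top}(G\setminus J,v,y,|Z|)$ for some $v$ and $y$, where $J=(S\cap Q)\setminus Z$. For disjoint $J,Z\subseteq Q$ with $|Z|=z$, a $p$-random set $S$ satisfies
$$\Pr[S\cap Q=J\cup Z]\le(2p)^z\Pr[S\cap Q=J].$$
Summing over $J$ and $Z$ shows that the expected number of stuck sets of size $z$ is at most
$$(2p)^z\cdot2N^5\binom{\lfloor z/(16p)\rfloor}{z}\le2N^5\,2^{-z}.$$
The sets $S$ with a stuck subset of size greater than $K$ therefore form a rare collection.

Let $S$ be outside this collection, and suppose that $X,v,y$ contradict the lemma. Writing $\Psi=\Psi_{v,y}$, we have
$$\Psi(X)>y\Lambda/32-2\ell y>y\ln N+1 .$$
We remove elements of $S\cap Q$ from $X$, one at a time.

Suppose that $\Psi(X)>0$ and that $Z=X\cap S\cap Q$ has size $z>y$. The maximum defining $\Psi(X)$ is attained at some $\tau>0$, where the derivative is nonnegative. By (P3), the influences at this $\tau$ satisfy $\sum_{e\in Q}\theta_e\le\beta$.

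Since $Z$ is not stuck, some $e\in Z$ lies outside $\mathrm{Top}(X,v,y,z)$. The set $\mathrm{Top}+e$ has more than $z/(16p)$ elements, so it contains an element $e'$ with $\theta_{e'}\le y/(2z)\le1/2$. Consequently,
$$\Psi(X-e)\ge\Psi(X-e')-\frac1N\ge\Psi(X)+\ln(1-\theta_{e'})-\frac1N\ge\Psi(X)-\frac yz-\frac1N .$$
We remove $e$ and continue. The losses sum to at most $y\ln N+1$, so $\Psi$ is still positive when only $y$ elements of $S\cap Q$ remain. The remaining set contains a basis of value greater than $v$, a contradiction. ∎

The last lemma of this section shows that omitting most of a block pays for lowering most of the rates.

LEMMA 3.3. *Let $\varepsilon=p/\Lambda^3$. Fix $G$, $v$, rates $x$, and a set $U\subseteq H$ on which $x_e\ge\varepsilon$. Fix weights $\omega:H\to\{1,2,4,\dots\}$ with total $\Omega$. All $S\subseteq G$ outside a rare collection have the following property. For every $V\subseteq S$ with $\omega(V\cap U)\le p\Omega/\Lambda^4$, there is a set $W\subseteq U$ with $\omega(W)\le\Omega/\Lambda$ and*
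$$\Phi\bigl(G\setminus(S\setminus V),v;\,x-\varepsilon\mathbf 1_{U\setminus W}\bigr)\ge\Phi(G,v;x)-3\ell k .$$

*Proof.* Put the elements of $U$ of weight less than $\Omega/(2\Lambda N)$ into $W$. Group the other elements of $U$ by weight; there are at most $2\ell$ groups. A group of weight $\omega_0$ has at most $m=\Omega/\omega_0$ elements, and we call it *small* if $pm\le\Lambda^3\ell k$.

We process the grouped elements in a fixed order of decreasing weight, changing the set and the rates as we go. Influences always refer to the current set and rates. To *lower* $e$ means to reduce $x_e$ by $\varepsilon$.

All elements of small groups are lowered. Each has weight at least $p\Omega/(\Lambda^3\ell k)$, so there are at most $\Lambda^3\ell k/p$ of them, and by (P3) we lose at most $2\ell k$. We also lower every element whose influence at its turn is at most $2^{-\ell}$. This loses at most $2\varepsilon\le1$ in total.

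Any other element has a *class* $j\in\{1,\dots,\ell\}$, determined by $2^{-j}<\theta_e\le2^{1-j}$ at its turn. In each group and class, we *mark* the first
$$R=\lfloor m/(4\Lambda\ell^2)\rfloor\ge C^2m/(5\Lambda^3)$$
elements and lower the later ones. A marked element goes into $W$. If it belongs to $S\setminus V$, it is also removed from the current set. The marked elements have total weight at most $2\ell^2\cdot\Omega/(4\Lambda\ell^2)$, so $\omega(W)\le\Omega/\Lambda$.

Suppose that whenever a class receives $R$ marks, at least $pR/2$ of its marked elements lie in $S$. At most $pm/\Lambda^4$ of them lie in $V$, so at least $4\varepsilon m$ are removed. By (P3), this gains at least $4\varepsilon m2^{-j}$, while lowering the rest of the class loses at most $m\cdot2\varepsilon\cdot2^{1-j}$. No class causes a net loss. The final set contains $G\setminus(S\setminus V)$, so (P1) gives the claimed inequality.

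It remains to show that the supposition holds for all $V$, unless $S$ is in a rare collection. Fix a group that is not small, and a class. Up to the end of this group, the process depends on $V$ only through the set $V'$ of elements of $V\cap U$ with weight at least $\omega_0$. Since $|V'|\le pm/\Lambda^4$, there are at most $\exp(pm/\Lambda^3)$ choices for $V'$.

For a fixed $V'$, the process looks at membership in $S$ only for an element that it has just marked. These memberships are independent trials with success probability $p$. The probability of $R$ marks with fewer than $pR/2$ successes is at most $\exp(-pR/8)$. Using $pm/\Lambda^3>\ell k$, the sum over all choices is at most
$$2\ell^2\exp\bigl(-(C^2/40-1)\ell k\bigr)\le\exp(-\Lambda k).\qquad∎$$

## 4 The Algorithm

**4.1 Scales and States** For a system of type $(d,c)$, put
$$\eta=c/N,\qquad\zeta=\eta d^{1/3}/\Lambda^7 .$$
We first treat the main case $\zeta\ge\Lambda^6$. Set
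$$\gamma=\eta/\Lambda^{16},\qquad h=\lfloor\gamma d\rfloor,\qquad g=\lceil\gamma c\rceil,\qquad L=\Lambda^5 .$$
Both $\gamma d$ and $\gamma c$ are at least $1$. Hence $h\ge\gamma d/2$ and $g\le2\gamma c\le c^2/(13N)$.

We use blocks of densities $p_1,\dots,p_I$, where $p_{i+1}=2p_i$ and $p_I=\eta/(\Lambda^9d^{1/3})$. We have $1\le p_Ih\le\zeta^2/\Lambda^{11}$, and we choose $I\le\ell$ such that $1\le p_1h<2$. For each *scale* $i$, let
$$t_i=p_ih,\quad k_i=\sqrt{t_i},\quad\lambda_i=\Lambda p_i,\quad K_i=3L\lceil k_i\rceil,\quad A_i=\lceil k_i/\Lambda^3\rceil .$$
Note that $A_1=1$, $\lambda_i\le1/8$, and $K_i\le6\Lambda^5k_i\le\zeta\le N^{1/3}$.

A *state* $\sigma$ consists of an integer *level* $a_i\ge0$ for every scale, and a *record* for every scale $i\ge2$. A record is a sequence of $u_i\le L$ subsets of $H$.

Scale $i\ge2$ is *ready* if $u_i=L$. Its *protected set* $P_i$ then consists of the elements that lie in at least $(1-1/\ell)L$ sets of its record. Scale 1 is always ready, with $P_1=\emptyset$. The *active* scale is the largest $i$ for which scales $1,\dots,i$ are ready. With $i$ active, we define two operations.

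- $\sigma\oplus P$ appends $P$ to the record of scale $i+1$. For $i=I$, it leaves $\sigma$ unchanged.
- $\sigma\uparrow j$ increases $a_i$ by $j$ and, if $i\ge2$, empties the record of scale $i$.

In the *initial state*, all levels are zero, and each record consists of $L$ empty sets.

**4.2 The Recursion** We start the following algorithm with $G=H$ and the initial state.

ALGORITHM 4.1. Solve$(G,B,\sigma)$

**Data:** A basis $B\subseteq G$ and a state $\sigma$
**Result:** A solution of $G$, or failure

There are two kinds of *leaf calls*.

- If $|G|\le N-g$, use (S1).
- Otherwise, if $a_i\ge A_i$ for some $i$, call $\mathrm{improve}(B,G)$. Return $B$ if it is optimal. If a better basis $B'$ is found, run $\mathrm{Sample}(G,B',\lambda_i)$ $N$ times, and fail unless one run solves $G$.

Every other call makes $N$ independent *trials*. It returns as soon as $G$ is solved, and it fails if this never happens. Let $i$ be the active scale, and write $p,t,K$ for $p_i,t_i,K_i$. Put $q=N^2$ and $M=64\ell K$. A trial proceeds as follows.

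1. Run $\mathrm{Sample}(G,B,p)$ $q$ times. Keep the output blocks $S$ with $|S\cap P_i|\le pN/16$. Give each of them a list of *candidates*, initially all subsets of $S$ of size at most $K$.

2. Perform $4N$ *rounds*. Each round carries out (a)–(e) for the blocks whose lists are nonempty.

   (a) For each block, draw $M$ independent uniform candidates from its list. Let $V$ be their union together with $S\cap(B_S\cup P_i)$, and let $X=G\setminus(S\setminus V)$.

   (b) Let $P$ consist of $P_i$ and all elements that lie in more than $pq/(10\Lambda^4)$ of the sets $V$.

   (c) For each block, call $\mathrm{Solve}(X,B_S,\sigma\oplus P)$. If this succeeds, the empty set is *settled* for this block and round, with the returned basis.

   (d) For each block, go through the nonempty sets $Y\subseteq S\setminus V$ with $|Y|\le K$, in order of size. For every settled proper subset of $Y$, with basis $B'$, call $\mathrm{Solve}(X\cup Y,B',\sigma\uparrow|Y|)$. If one call succeeds, $Y$ is settled, with the returned basis.

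   (e) Delete every candidate $Y$ for which $Y\setminus V$ is settled.

3. Apply Merge to $B$ and all bases returned in step 2. For each resulting basis $B^*$, call $\mathrm{Solve}(G,B^*,\sigma\uparrow1)$.

A returned basis always solves the set for which the call was made.

We need two size bounds. In step 2(a),
$$|V\setminus P_i|\le\Lambda t+MK\le\Lambda^{11}t/10 ,$$
so $|P|\le|P_i|+\Lambda^{15}h$. A protected set is at most $(1-1/\ell)^{-1}$ times as large as the largest set in its record. By induction on the scale, all protected sets therefore satisfy
$$|P_i|\le4\ell\Lambda^{15}h\le N/32.\tag{4.1}$$
Moreover, every block that is kept satisfies
$$|S\setminus V|\ge pN/4-pN/16-\Lambda^{11}t/10\ge pN/8.\tag{4.2}$$

**4.3 Complexity Analysis** We first bound the size of the recursion.

LEMMA 4.1. *The initial call uses at most $\exp(\Lambda\zeta)$ steps and subproblems.*

*Proof.* Give each non-leaf call the nonnegative *rank*
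$$\rho=\Bigl\lceil\frac{8(|G|-N+g)}{p_IN}\Bigr\rceil+\sum_{i=2}^I\bigl((L+1)(A_i-a_i)+L-u_i\bigr).$$
Initially, $\rho\le16\zeta+1+\ell(L+1)A_I\le20\zeta$.

Consider a non-leaf child of a call. If it comes from step 2(c), its rank is smaller by at least 1, because a record grows or, for $i=I$, because of (4.2). If its state is $\sigma\uparrow j$, its rank is smaller by at least $(L+1)j-L\ge j$.

Count step 2(c) under $j=1$. Then there are at most $N^{6j}$ children for each $j$, since step 2(d) makes at most $(2N)^j$ calls with $|Y|=j$ per block and round. By induction, a call of rank $\rho$ leads to at most $N^{7\rho}$ non-leaf calls, itself included.

Each non-leaf call, together with its leaf children, uses $N^{O(K_I)}$ steps and subproblems. The total is $N^{O(\zeta)}\le\exp(\Lambda\zeta)$. ∎

A state expresses a guess about the potential, and many calls are made with wrong guesses. We only need those with correct guesses to succeed.

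DEFINITION 4.1. *A call $(G,B,\sigma)$ is valid if $\Phi(G,w(B);\lambda_1\mathbf 1_H)\ge a_1\ell K_1$ and the following holds for every scale $i\ge2$. Let $\nu(e)$ count the sets in its record that do not contain $e$. There are integers $0\le\mu(e)\le\nu(e)$ such that*
$$\sum_{e\in H}2^{\mu(e)}\le N(1+1/\Lambda)^{u_i}\tag{4.3}$$
*and*
$$\Phi(G,w(B);x)\ge(a_i+1-u_i/L)\,\ell K_i,\quad\text{where }\ x_e=\lambda_i\max\Bigl(0,\,1-\frac{\nu(e)-\mu(e)}{2\Lambda^4}\Bigr).\tag{4.4}$$

The initial call is valid, with $\mu=0$. By (P1), the condition for each scale is preserved when $G$ shrinks or $w(B)$ grows.

For the next two lemmas, fix a valid non-leaf call with active scale $i$, and let $Q=G\setminus P_i$. A kept block is *good* if it has the property of Lemma 3.2 for $Q$ and $K$.

For $P\subseteq H$ and $i<I$, a good block is *$P$-good* if it also has the property of Lemma 3.3 with the following data: $v=w(B)$, the rates $x$ and weights $\omega=2^\mu$ of scale $i+1$, and $U=\{e\notin P:x_e>0\}$. In a round with set $P$, a block is *light* if $\omega(V\setminus P)\le p\Omega/\Lambda^4$. For $i=I$, all good blocks count as $P$-good, and all blocks count as light.

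LEMMA 4.2.

(i) *The call in step 2(c) is valid for a block that is $P$-good and light.*

(ii) *Let $S$ be good, let $G\setminus(S\cap Q)\subseteq X'\subseteq G$, and let $B'\subseteq X'$ be a basis with $w(B')\ge w(B)$. Let $j\ge1$. If every basis in $X'$ better than $B'$ has more than $jK$ elements in $S\cap Q$, then $(X',B',\sigma\uparrow j)$ is valid.*

*Proof.* For (i), only scale $i+1$ needs checking, and only if $i<I$. Take $W$ from Lemma 3.3 and increase $\mu$ by one on $W$. The sum in (4.3) grows by $\omega(W)\le\Omega/\Lambda$. Since $\lambda_{i+1}/(2\Lambda^4)=p_i/\Lambda^3=\varepsilon$, the new rates are $x-\varepsilon\mathbf 1_{U\setminus W}$. The potential drops by at most $3\ell k_i\le\ell K_{i+1}/L$, as (4.4) allows.

For (ii), only scale $i$ needs checking. We first show that
$$\Phi(G,w(B);\lambda_i\mathbf 1_{P_i})\ge a_i\ell K .\tag{4.5}$$
For $i=1$, this holds because $a_1=0$ in a non-leaf call. For $i\ge2$, we have $u_i=L$, and (4.3) gives $\mu(e)\le\ell+2\Lambda^4$. An element outside $P_i$ has $\nu(e)>L/\ell=C\Lambda^4$, so its rate at scale $i$ is zero. Thus (4.4) implies (4.5).

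Now (P1), (P2) and Lemma 3.2 yield
$$\Phi(X',w(B');\lambda_i\mathbf 1_H)\ge a_i\ell K+2\ell jK\ge(a_i+j+1)\ell K .$$
This is (4.4) for the empty record with $\mu=0$, and it also suffices for $i=1$. ∎

Next we show that step 2(e) deletes many candidates. Fix a block and a round. For a candidate $Y$ and $0\le j\le\ell$, let $T_j$ be a best basis in $X\cup Y$ among those with at most $2^{j+2}K$ elements in $S\cap Q$. Ties are broken by a fixed order, and $T_j=\emptyset$ if there is no such basis. Call $Y$ *easy* if
$$|T_j\cap(Y\setminus V)|<2^j\qquad\text{for all }j=0,\dots,\ell .$$

LEMMA 4.3.

(i) *With probability at least $3/4$ over the draws for a block in step 2(a), at least half of its candidates are easy.*

(ii) *If the block is $P$-good and light, and all valid recursive calls succeed, then all its easy candidates are deleted.*

*Proof.* For (i), regard $Y$ as one more independent draw. The set $X\cup Y$, and hence $T_j$, depends symmetrically on the $M+1$ draws. Each element of $Y\setminus V$ lies in $S\cap Q$ and in none of the other draws. By symmetry,
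$$\mathbb E\,|T_j\cap(Y\setminus V)|\le2^{j+2}K/(M+1).$$
By Markov's inequality, $Y$ fails to be easy with probability at most $(\ell+1)\cdot4K/M\le1/8$. Applying Markov's inequality to the fraction of candidates that are not easy proves (i).

For (ii), put $Y_j=(Y\setminus V)\cap(T_0\cup\dots\cup T_j)$ for $j\le\ell$, and $Y_{\ell+1}=Y\setminus V$. Then $Y_0=\emptyset$, and $|Y_j|<2^{j+1}$ for all $j$. The set $Y_0$ is settled by Lemma 4.2(i).

Suppose that $Y_j$ is settled with basis $B'$, and that $Y_{j+1}\ne Y_j$. We have $w(B')\ge w(B_S)\ge w(B)$. Since $T_j\subseteq X\cup Y_j$, every basis in $X\cup Y$ better than $B'$ has more than $2^{j+2}K\ge|Y_{j+1}|K$ elements in $S\cap Q$. By Lemma 4.2(ii), the call for $Y_{j+1}$ from $B'$ is valid, so $Y_{j+1}$ is settled. By induction, $Y\setminus V$ is settled. ∎

LEMMA 4.4. *A valid call fails with probability at most $2^{-N}$.*

*Proof.* A leaf call that uses (S1) never fails. Consider a leaf call with $a_i\ge A_i$. Validity gives
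$$\Phi(G,w(B);\lambda_i\mathbf 1_H)\ge A_i\ell K_i\ge3\ell\Lambda^2t_i .$$
A block output by $\mathrm{Sample}(G,B',\lambda_i)$ is a disjoint union $J\cup Z$, where $|Z|\le\Lambda^2t_i$ and $G\setminus J$ contains a basis better than $B$. A $\lambda_i$-random set is no more likely to equal $J\cup Z$ than to equal $J$. Since $\lambda_i\ge1-\exp(-\lambda_i)$, it has this form with probability at most
$$(N+1)^{\Lambda^2t_i}\exp(-3\ell\Lambda^2t_i)\le\exp\bigl(-\Lambda\sqrt{\lambda_ih}\bigr).$$
So the possible outputs form a rare collection for density $\lambda_i$. By Lemma 3.1, each of the $N$ runs solves $G$ with probability at least $1/2$.

For non-leaf calls, we use induction on the rank and show that a trial succeeds with probability at least $1/2$. Consider three events.

- *For every $P\subseteq H$, at least $0.9q$ runs in step 1 solve $G$ or yield a $P$-good block.* By (4.1) and Chernoff's bound, the sets $S$ with $|S\cap P_i|>pN/16$ are rare. For a fixed $P$, Lemmas 3.1–3.3 therefore give probability at least $0.99$ per run. By Hoeffding's inequality, the event fails with probability at most $2^N\exp(-q/100)$.
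- *In every round, at most $q/2$ blocks have fewer than half of their candidates easy.* By Lemma 4.3(i) and Hoeffding's inequality, this fails with probability at most $4N\exp(-q/8)$.
- *All valid recursive calls succeed.* By induction, this fails with probability at most $N^{O(K)}2^{-N}$, where $K\le N^{1/3}$.

All three hold with probability at least $1/2$. Assume that they do, and that step 1 does not solve $G$.

For $i<I$, the definition of $P$ shows that in each round, the numbers $\omega(V\setminus P)$ sum to at most $\Omega pq/(10\Lambda^4)$. Hence at most $q/10$ blocks are not light.

Suppose that no good block ever has an empty list. By Lemma 4.3(ii), at least $0.3q$ lists of good blocks lose half of their candidates in every round. This makes $1.2qN$ halvings in total. But a list of size at most $2^N$ that stays nonempty can be halved at most $N$ times, a contradiction.

So some good block $S$ ends with an empty list. Let $T\subseteq G$ be a basis with at most $K$ elements in $S\cap Q$. The candidate $Y=T\cap S\cap Q$ was deleted in some round, and in that round a set $X\cup Y\supseteq T$ was solved. By Lemma 2.2, one basis $B^*$ in step 3 is at least as good as $B$ and all such $T$. By Lemma 4.2(ii), the call $(G,B^*,\sigma\uparrow1)$ is valid, and it solves $G$. ∎

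We can now drop the assumption on $\zeta$.

LEMMA 4.5. *Let $d>\Lambda^{42}$ and $c\ge1$. For some $\gamma\in(0,1)$ with $\gamma d^{1/3}\ge\Lambda^{-3}$, a system of type $(d,c)$ can be solved with probability at least $1/2$ using at most $\exp(\gamma\Lambda^{10}d^{1/3})$ steps and subproblems. Each subproblem has a type $(d',c')$ with $d'c'\le(1-\gamma/2)dc$.*

*Proof.* For $\zeta\ge\Lambda^6$, this follows from Lemmas 4.1 and 4.4, because $\Lambda\zeta=\gamma\Lambda^{10}d^{1/3}$.

Otherwise, $\eta<\Lambda^{13}d^{-1/3}$. In this case, put $\gamma=\Lambda^{-2}$, $h=\lfloor\gamma d\rfloor$ and $p=8\Lambda^{13}d^{-1/3}\le1/8$, and run $\mathrm{Sample}(H,B,p)$. An output basis would miss at least $pN/4-\Lambda ph>pN/8>c$ elements, which is impossible. By Lemma 3.1, Sample therefore solves $H$ with probability at least $1/2$. Its cost is $N^{O(\sqrt{ph})}\le\exp(\Lambda^8d^{1/3})$, and it uses only (S2). ∎

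THEOREM 4.1. *Given one basis, a basis system with $N_0\ge2$ elements whose bases have size at most $d_0$ can be solved in expected time*
$$\exp\bigl(O(d_0^{1/3}\log^{11}N_0+\log^{43}N_0)\bigr).$$

*Proof.* A system with $c=0$ or $d\le\Lambda^{42}$ has at most $2^{\ell\Lambda^{42}}$ bases. Repeated calls to improve solve it in time $T_0=\exp(O(\Lambda^{43}))$.

Let $\alpha=8\Lambda^{10}d_0^{1/3}$. We show by induction on $dc$ that expected time $T_0(1+dc)^\alpha$ suffices for all systems with $N\le N_0$ and $d\le d_0$.

Repeat the procedure of Lemma 4.5 until it succeeds. In expectation, this takes at most two attempts. Passing queries on from a subproblem costs a factor polynomial in $N$, which is much less than $\exp(\gamma\Lambda^{10}d^{1/3})\ge\exp(\Lambda^7)$. Since $1+d'c'\le(1-\gamma/4)(1+dc)$, the expected time is at most
$$\exp(2\gamma\Lambda^{10}d^{1/3})\,(1-\gamma/4)^\alpha\,T_0(1+dc)^\alpha\le T_0(1+dc)^\alpha .$$
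The theorem follows from $dc\le N_0^2$. ∎

**4.4 Many Constraints, and Domination** We return to an LP-type problem with $n$ constraints and a basis $B_0$ with $w(B_0)\ne-\infty$. We use two known facts [3, 7, 8]. They apply to the function $G\mapsto w(G\cup W)$ for any $W\supseteq B_0$. This function has combinatorial dimension at most $\delta$ and satisfies locality without exception.

- *Sampling lemma.* A uniformly random $r$-subset of $m$ constraints is violated by at most $\delta(m-r)/(r+1)$ of them in expectation.
- *Clarkson's reweighting algorithm.* A problem with $m$ constraints can be solved in an expected number of $O(\delta\log m)$ iterations. Each iteration solves a problem with at most $6\delta^2$ constraints, makes at most $m$ violation tests, and takes $\delta^{O(1)}m$ further steps.

Together with $B_0$, each small problem is a basis system with $O(\delta^2)$ elements and bases of size at most $\delta$. Theorem 4.1 solves it in expected time $\exp(O(\delta^{1/3}\log^{11}\delta))$. The outermost loop is Clarkson's sampling algorithm, with the heuristic of [5] added.

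ALGORITHM 4.2. LP-type algorithm with domination heuristic

**Data:** An LP-type problem $(H,w)$, its dimension $\delta$, and the basis $B_0$
**Result:** A basis of value $w(H)$

```
W ← B0;
repeat
  R ← random subset of H \ W of size min(⌈δ√n⌉, |H \ W|);
  B ← basis of W ∪ R, found by the reweighting algorithm;
  V ← ∅;
  foreach e ∈ H \ (B ∪ B0) do
    if dom(e, B) then remove e from H and from W;
    else if e violates B then V ← V + e;
  end
  if |V| ≤ 2√n then W ← W ∪ V;
until V = ∅;
return B
```

This gives our main result.

THEOREM 4.2. *Let $(H,w)$ be an LP-type problem with $n$ constraints and combinatorial dimension at most $\delta$, where $\delta\ge2$. Given $\delta$ and a basis of value other than $-\infty$, Algorithm 4.2 solves the problem in expected time*
$$O(\delta n)+\exp\bigl(O(\delta^{1/3}\log^{11}\delta)\bigr),$$
*where each primitive operation counts as one step. This holds for every domination test, including the one that always returns false.*

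*Proof.* Removing a constraint dominated by $B$ does not change the value of the remaining set [5, Lemma 3.1]. By locality, the returned basis is therefore optimal.

Call an iteration *successful* if $|V|\le2\sqrt n$. By the sampling lemma, each iteration is successful with probability at least $1/2$, given the past.

Consider any finite initial part of a run, and let $B^*$ be an optimal basis of the constraints that remain after it. In each non-final iteration of this part, $w(B)<w(B^*)$, so some $e\in B^*$ violates $B$. This element is neither in $W$ nor dominated by $B$. A successful iteration adds it to $W$, where it stays. Hence there are at most $\delta$ successful non-final iterations, and the expected number of iterations is at most $2\delta+2$.

The scans take expected time $O(\delta n)$. Each set $W\cup R$ has size $O(\delta\sqrt n)$. The remaining expected time is thus $O(F\sqrt n\log n)$ for some $F=\exp(O(\delta^{1/3}\log^{11}\delta))$, and this is $O(n+F^3)$. ∎

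## 5 Acyclic Unique Sink Orientations

An *acyclic unique sink orientation* of the $d$-cube is an orientation of its edges without directed cycles in which every face has exactly one sink. A *vertex evaluation* reveals the directions of the edges at a vertex. No objective values are available in this model, but our algorithm does not need any.

COROLLARY 5.1. *The sink of an acyclic unique sink orientation of the $d$-cube, $d\ge2$, can be found in expected time $\exp(O(d^{1/3}\log^{11}d))$, where a vertex evaluation counts as one step.*

*Proof.* Let $H=\{1,\dots,d\}\times\{0,1\}$. Identify a vertex $v$ with the basis $\{(i,v_i):1\le i\le d\}$, and let its value be its position in a fixed topological order. If $G$ contains a basis, then the bases in $G$ form a face, and the best of them is the sink of that face. So $\mathrm{improve}(B,G)$ evaluates $B$ and follows an outgoing edge within the face, if there is one. Theorem 4.1 applies with $N_0=2d$. ∎

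## 6 Conclusion

We have reduced the exponent in the general bound for LP-type problems from $\sqrt{\delta\log\delta}$ to $\delta^{1/3}\log^{11}\delta$, while keeping the term $O(\delta n)$. The algorithm uses the standard primitives, starts from a basis of value other than $-\infty$, and may discard dominated constraints.

We have not tried to minimize the power of the logarithm. A polynomial bound is impossible in Theorem 4.1 and Corollary 5.1, since Baligács, Disser and Mosis [1] have shown that finding the sink requires $d^{\Omega(\log d)}$ vertex evaluations. It would be interesting to know whether a cube-root exponent can be achieved by an algorithm that is simple enough to be used in practice.
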